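\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SKL}{\mathrm{SKL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{GANs with Local Discriminators:\\ An Elementary Proof of the Subadditivity of Neural Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) for data with a known Bayesian network structure can be trained with one small discriminator per node. Ding, Daskalakis and Feizi justified this design by showing that the sum of the local neural distances controls the Symmetric KL divergence of the joint distributions, up to an additive error. Their proof relies on a sharp approximation theorem for ReLU networks, whose known proofs use spherical harmonics or the Radon transform. We show that no such theorem is needed. By Pinsker's inequality the approximation error enters the bound squared, so a crude smoothing estimate suffices, and that estimate follows from calculus and the triangle inequality. The proof is self-contained, takes little more than a page, and gives the full theorem without its logarithmic factor. Separately, we use Plancherel's identity to cover Markov Random Fields and to double the exponent of the error on Bayesian networks.
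\end{abstract}

\section{Introduction}
\label{sec:intro}

A GAN \citep{goodfellow2014} compares a target distribution $P$ with a generated distribution $Q$ through a class $\cF$ of discriminator networks. The largest gap in expectation that the class can detect is the \emph{neural distance} $d_\cF(P,Q)$ \citep{arora2017}. When $P$ and $Q$ are Bayesian networks (Bayes-nets) on a known graph, one would like to compare only their marginals on the neighborhoods $N_i$, each consisting of a node and its parents.

\citet{ding2021} developed a theory of \emph{generalized subadditivity} for this purpose. Its central result, their Theorem~8, concerns neural distances. If the space is bounded, the local log-density ratios are bounded and Lipschitz, and each class $\cF_i$ contains the single ReLU neurons, then the Symmetric KL divergence satisfies
\begin{equation}
\label{eq:original}
\SKL(P,Q)\le\alpha\sum_{i=1}^n d_{\cF_i}(P_{N_i},Q_{N_i})+\cO\Big(n\,\alpha^{-\frac{2}{D+1}}\log\alpha\Big)
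\end{equation}
for all $\alpha$ above a threshold $R(D)$. Here $n$ is the number of nodes and $D$ is the largest dimension of a neighborhood.

Their proof approximates each local log-ratio $g$ by a network $\tilde g$ of total weight $\alpha$. With $\mu$ the difference of the two marginals, the local divergence is
\[
S=\int g\dd\mu=\int(g-\tilde g)\dd\mu+\int\tilde g\dd\mu .
\]
The last term is at most $\alpha$ times the neural distance, and the term before it is bounded by $2\|g-\tilde g\|_\infty$. To reach \eqref{eq:original} this way, one must approximate Lipschitz functions with the optimal exponent $2/(D+1)$. This is the hard step, and it is imported from \citet{bach2017}.

Can that step be avoided? The bound $2\|g-\tilde g\|_\infty$ overlooks that $\mu$ is small whenever $S$ is: Pinsker's inequality says that its total variation norm is at most $\sqrt S$. Hence
\[
\int(g-\tilde g)\dd\mu\le\|g-\tilde g\|_\infty\sqrt S\le\tfrac12\|g-\tilde g\|_\infty^2+\tfrac12S,
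\]
and $\frac12S$ moves to the left-hand side. So \emph{half of the optimal exponent is enough}. We obtain that half by convolving $g$ with one explicit kernel built from averages of neurons. We prove that
\begin{itemize}[leftmargin=*]
\item inequality \eqref{eq:original} holds under the original hypotheses, for every $\alpha>0$ and without the logarithm (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{proof:kernel}--\ref{proof:main}, and it uses no harmonic analysis.
\end{itemize}
With one further lemma, which does use the Fourier transform and plays no part in that proof, we also show that
\begin{itemize}[leftmargin=*]
\item the version for Markov Random Fields (MRFs) holds without the logarithm (Corollary~\ref{cor:mrf}), and
\item on Bayes-nets the exponent $2/(D+1)$ improves to $4/(D+1)$ (Corollary~\ref{cor:double}).
\end{itemize}
We do not revisit the results of \citet{ding2021} on general $f$-divergences and Wasserstein distances.

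\section{Related Works}

Subadditivity on Bayes-nets goes back to \citet{daskalakis2017}. For the Symmetric KL divergence it follows from the chain rule, and we use it, as \citet{ding2021} do, to reduce to a single neighborhood. The splitting of $S$ above is due to \citet{zhang2018}. Recently, \citet{birmpa2026} studied a weaker, infimal notion of subadditivity for interpolative divergences.

We know of three ways to supply the hard step. \citet[Proposition~6]{bach2017} lifts the problem to a sphere, expands in spherical harmonics, and estimates the harmonic coefficients of the ReLU. \citet{yang2023} refine this method and remove the logarithm, so \eqref{eq:original} without the logarithm already follows from their work; see \citet{park2025} for related bounds between probability metrics. The shortest route we know is to mollify $g$ and apply the Sobolev embedding theorem of \citet{mao2024}. Its proof uses Radon inversion, the Fourier slice theorem, the Peano kernel formula and Plancherel's identity. All three rely on $L^2$ orthogonality to reach the optimal exponent. Our proof of Theorem~\ref{thm:main} neither uses nor reproves that approximation rate.

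Our ingredients have precedents. \citet{bailey2019} represent radial functions as averages of neurons by rotation invariance, and they and \citet{ji2020} build approximating networks by convolution. Forming a decaying kernel from differences of multiquadrics is classical \citep{buhmann2003}; the differences are usually taken in the center, whereas we take them in the shape parameter. That the KL divergence is quadratic in the approximation error of a log-density is familiar from density estimation \citep{barron1991}. Our contribution is to use this quadratic behavior for neural distances, together with a kernel that gives exactly the rate then required.

\section{Notation}
\label{sec:notation}

The variables $X_1,\dots,X_n$ take values in $\RR^d$, and distributions on $\Omega\subseteq\RR^{nd}$ are identified with their densities with respect to a product measure, such as Lebesgue or counting measure. We write $P_I$ for the marginal on a set $I$ of nodes, with $P_\varnothing=1$. In a directed acyclic graph $G$, node $i$ has parent set $\Pi_i$ and neighborhood $N_i=\{i\}\cup\Pi_i$, and $k_{\max}=\max_i|\Pi_i|$. A \emph{Bayes-net} on $G$ is a distribution with $P=\prod_iP_{N_i}/P_{\Pi_i}$. An \emph{MRF} on an undirected graph with set of maximal cliques $\cC$ is given by a factorization $P(x)=\prod_{C\in\cC}\psi^P_C(x_C)$.

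The Euclidean norm is $|\cdot|$, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. For $L>0$, a function is \emph{$L$-regular} if it is $L$-Lipschitz and bounded by $L$ in absolute value. For distributions $p,q$ and $\mu=p-q$, put
\[
\|\mu\|=\int|p-q|,\qquad \SKL(p,q)=\int\log\frac pq\dd\mu,\qquad d_\cF(p,q)=\sup_{\phi\in\cF}\Big|\int\phi\dd\mu\Big|.
\]
Let $t_+=\max\{t,0\}$, and let $\cU$ be the class of \emph{unit neurons} $x\mapsto(w\cdot x+b)_+$ with $|w|^2+b^2=1$. By homogeneity,
\begin{equation}
\label{eq:neuron}
\Big|\int(w\cdot x+b)_+\dd\mu(x)\Big|\le(|w|+|b|)\,d_\cU(p,q)\qquad\text{for all }w,b.
\end{equation}
The symbol $\lesssim$ hides a constant that depends only on the dimension bound $D$ and the radius $\rho$.

\section{Generalized Subadditivity on Bayes-nets}
\label{sec:bayes}

We first recall the property to be proved, then state two lemmas and the theorem.

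\begin{definition}[After \citealp{ding2021}]
The neural distances $d_{\cF_1},\dots,d_{\cF_n}$ have \emph{$\alpha$-linear subadditivity with error $\eps$ with respect to $\SKL$} on a family of pairs of Bayes-nets if every pair $P,Q$ in the family satisfies
\begin{equation}
\label{eq:subadd}
\SKL(P,Q)-\eps\le\alpha\sum_{i=1}^n d_{\cF_i}(P_{N_i},Q_{N_i}).
\end{equation}
\end{definition}

\subsection{Smoothing with Averages of Neurons}

A \emph{multiquadric} is a function $x\mapsto\sqrt{|x-y|^2+a^2}$. It is the length of the vector $(x-y,a)$, so up to a constant it is the average of a neuron over a random direction. A single multiquadric grows at infinity, but finitely many can be combined into a mollifier (Appendix~\ref{proof:kernel}).

\begin{lemma}
\label{lem:kernel}
For every $m\ge1$ there are real numbers $c_1,\dots,c_{m+2}$ such that
\[
K(z)=\sum_{j=1}^{m+2}c_j\sqrt{|z|^2+j}
\]
is a probability density on $\RR^m$ with finite first moment.
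\end{lemma}

For $m=1$, for example, $K$ is a multiple of $2\sqrt{z^2+2}-\sqrt{z^2+1}-\sqrt{z^2+3}$. Convolving with $K$ at scale $h$ gives the following estimate (Appendix~\ref{proof:smoothing}).

\begin{lemma}
\label{lem:smoothing}
Let $p,q$ be distributions on a set $E\subseteq B_\rho\subseteq\RR^m$ with $m\le D$, and let $g$ be $L$-regular on $E$. Then for every $h>0$,
\[
\int g\dd(p-q)\le ALh\,\|p-q\|+ALh^{-(D+1)}\,d_\cU(p,q),
\]
where $A\ge1$ depends only on $D$ and $\rho$.
\end{lemma}

\subsection{Subadditivity of Neural Distances}

\begin{theorem}[Theorem 8 of \citealp{ding2021}, without the logarithm]
\label{thm:main}
Let $P,Q$ be Bayes-nets on $\Omega\subseteq\RR^{nd}$ with the same graph, and put $D=(k_{\max}+1)d$. Assume that
\begin{enumerate}[(1),nosep]
\item $\Omega$ is bounded, say $|x_{N_i}|\le\rho$ for all $x\in\Omega$ and all $i$;
\item each class $\cF_i$ contains the unit neurons in the variables $x_{N_i}$; and
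\item each $\log(P_{N_i}/Q_{N_i})$ is bounded and Lipschitz, say $L$-regular.
\end{enumerate}
Then \eqref{eq:subadd} holds for every $\alpha>0$ with
\[
\eps=MnL^2\,(L/\alpha)^{\frac{2}{D+1}},
\]
where $M$ depends only on $D$ and $\rho$.
\end{theorem}

The proof is in Appendix~\ref{proof:main}. Since $\log\alpha\ge1$ for $\alpha\ge e$, the theorem gives \eqref{eq:original} with threshold $R(D)=e$. Condition (1) asks nothing about the shape of $\Omega$, and condition (3) does not require the densities themselves to be bounded or continuous.

We have made explicit two conventions of the original statement. First, $d_\cF$ carries an absolute value. This is how it is used in the original proof, and it amounts to the assumption $\cF=-\cF$ of \citet{zhang2018}. Second, the constant in $\cO(\cdot)$ depends on the domain and on the bound in condition (3), which appears as $\eta_{\max}$ in the original proof. It does not otherwise depend on $P$, $Q$ or the $\cF_i$. The statement is false without either convention; see Appendix~\ref{app:counter}.

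\section{Generalized Subadditivity on MRFs}
\label{sec:mrf}

For MRFs the neighborhoods are the maximal cliques, and $D=d\max_{C\in\cC}|C|$. With $g_C=\log(\psi^P_C/\psi^Q_C)$, the factorization gives the identity used by \citet{ding2021},
\begin{equation}
\label{eq:cliques}
\SKL(P,Q)=\sum_{C\in\cC}\int g_C\dd(P_C-Q_C).
\end{equation}
The summands are no longer divergences, so Pinsker's inequality is available only for the whole sum. Lemma~\ref{lem:smoothing} and $\|P_C-Q_C\|\le\|P-Q\|\le\sqrt{\SKL(P,Q)}$ then give the error $\cO(|\cC|^2\alpha^{-2/(D+1)})$. This has the right decay in $\alpha$, but the error in their Corollary~10 is linear in $|\cC|$. To match it we do use the optimal approximation rate. The next lemma is a dual form of that known rate \citep{yang2023,mao2024}, and we prove it in Appendix~\ref{proof:sharp}.

\begin{lemma}
\label{lem:sharp}
Lemma~\ref{lem:smoothing} remains true with $h^{-(D+1)/2}$ in place of $h^{-(D+1)}$.
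\end{lemma}

\begin{corollary}[Corollary 10 of \citealp{ding2021}, without the logarithm]
\label{cor:mrf}
Let $P,Q$ be MRFs on $\Omega$ with the same graph. Assume for every $C\in\cC$ that $|x_C|\le\rho$ on $\Omega$, that $\cF_C$ contains the unit neurons, and that $g_C$ is $L$-regular. Then for every $\alpha>0$,
\[
\SKL(P,Q)-M|\cC|L\,(L/\alpha)^{\frac2{D+1}}\le\alpha\sum_{C\in\cC}d_{\cF_C}(P_C,Q_C),
\]
where $M$ depends only on $D$ and $\rho$.
\end{corollary}

On Bayes-nets, Lemma~\ref{lem:sharp} and Pinsker's inequality can be used together. We have not seen the resulting bound elsewhere. Both corollaries are proved in Appendix~\ref{proof:corollaries}.

\begin{corollary}
\label{cor:double}
Theorem~\ref{thm:main} remains true with $\eps=MnL^2(L/\alpha)^{\frac4{D+1}}$.
\end{corollary}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\label{proof:kernel}

\begin{proof}
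Define
\[
K(z)=c\int_{[0,1]^{m+1}}\big(|z|^2+1+t_1+\dots+t_{m+1}\big)^{-m-\frac12}\dd t .
\]
The integrand is positive and at most $(1+|z|^2)^{-m-1/2}$. Hence $(1+|z|)K(z)$ is integrable on $\RR^m$, and we can choose $c>0$ so that $\int K=1$. Now integrate out $t_1,\dots,t_{m+1}$ in turn, using
\[
\int_0^1(s+t)^{\beta}\dd t=\frac{(s+1)^{\beta+1}-s^{\beta+1}}{\beta+1}\qquad(s>0,\ \beta\neq-1).
\]
Each step raises the exponent by one and shifts the base by $0$ or $1$. After $m+1$ steps the exponent is $\frac12$, and $K$ has the stated form.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smoothing}}
\label{proof:smoothing}

\begin{proof}
Write $\mu=p-q$ and $\delta=d_\cU(p,q)$. For $h>1$ the claim follows from $|g|\le L$, so let $h\le1$. With $K$ from Lemma~\ref{lem:kernel}, put
\[
K_h(z)=h^{-m}K(z/h)=h^{-(m+1)}\sum_{j=1}^{m+2}c_j\sqrt{|z|^2+jh^2}.
\]

We first test $\mu$ against $K_h$. Let $(u,v)$ be uniform on the unit sphere of $\RR^m\times\RR$, and let $\kappa=\EE[v_+]>0$. By rotation invariance, for $a\ge0$,
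\[
\kappa\sqrt{|x-y|^2+a^2}=\EE\big[(u\cdot(x-y)+va)_+\big].
\]
By \eqref{eq:neuron}, the integral of the right-hand side against $\mathrm d\mu(x)$ is at most $(1+|y|+a)\delta$ in absolute value. Taking $a=h\sqrt j$ and summing over $j$ gives
\begin{equation}
\label{eq:kernel-test}
\Big|\int K_h(x-y)\dd\mu(x)\Big|\lesssim h^{-(m+1)}\delta\qquad\text{for }y\in B_{\rho+1}.
\end{equation}

Next, extend $g$ to $\RR^m$ in the manner of \citet{mcshane1934}:
\begin{equation}
\label{eq:extension}
f(x)=\sup_{z\in E}\big(g(z)-L|x-z|\big)_+-\sup_{z\in E}\big(-g(z)-L|x-z|\big)_+ .
\end{equation}
Each supremum is $L$-Lipschitz, lies in $[0,L]$, vanishes outside $B_{\rho+1}$, and for $x\in E$ is attained at $z=x$. So $f=g$ on $E$, $|f|\le L$, and $|f-f*K_h|\le2Lh\int|z|K(z)\dd z$. By Fubini's theorem and \eqref{eq:kernel-test},
\begin{align*}
\int g\dd\mu&=\int(f-f*K_h)\dd\mu+\int_{B_{\rho+1}}f(y)\Big(\int K_h(x-y)\dd\mu(x)\Big)\dd y\\
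&\lesssim Lh\|\mu\|+Lh^{-(m+1)}\delta .
\end{align*}
Since $m\le D$ and $h\le1$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

\begin{proof}
Fix a node $i$, and write $p=P_{N_i}$, $q=Q_{N_i}$, $S_i=\SKL(p,q)$ and $\delta_i=d_{\cF_i}(p,q)$. By conditions (2) and (3), $d_\cU(p,q)\le\delta_i$ and $S_i<\infty$. We recall the proof of Pinsker's inequality in the form we need. Convexity of $1/t$ gives $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ for $a,b>0$, so by Cauchy--Schwarz
\[
\|p-q\|^2\le\int\frac{2(p-q)^2}{p+q}\cdot\int\frac{p+q}2\le S_i .
\]
Lemma~\ref{lem:smoothing} with $g=\log(p/q)$ now gives
\[
S_i\le ALh\sqrt{S_i}+ALh^{-(D+1)}\delta_i\le\tfrac12S_i+\tfrac12(ALh)^2+ALh^{-(D+1)}\delta_i .
\]
For $h=(2AL/\alpha)^{1/(D+1)}$ this rearranges to
\begin{equation}
\label{eq:local}
S_i\le\alpha\delta_i+A^2L^2(2AL/\alpha)^{\frac2{D+1}} .
\end{equation}

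It remains to add up the neighborhoods. Almost everywhere under both $P$ and $Q$, the factorizations give
\[
\log\frac PQ=\sum_{i=1}^n\Big(\log\frac{P_{N_i}}{Q_{N_i}}-\log\frac{P_{\Pi_i}}{Q_{\Pi_i}}\Big).
\]
Every logarithm on the right is bounded, because the inequalities $e^{-L}Q_{N_i}\le P_{N_i}\le e^LQ_{N_i}$ survive integration over $x_i$. Integrating against $P-Q$, we obtain
\[
\SKL(P,Q)=\sum_{i=1}^n\big(S_i-\SKL(P_{\Pi_i},Q_{\Pi_i})\big)\le\sum_{i=1}^nS_i .
\]
Together with \eqref{eq:local}, this proves the theorem with $M=A^2(2A)^{2/(D+1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharp}}
\label{proof:sharp}

This lemma is needed only for the two corollaries. The argument is the Plancherel computation of \citet{mao2024}, applied to the measure instead of the test function. For a related use of smoothing, see \citet{bobkov2024}.

\begin{proof}
Keep $\mu$, $\delta$ and $f$ from Appendix~\ref{proof:smoothing}, and again assume $h\le1$. Let $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}\dd\mu(x)$. Fix a unit vector $\theta\in\RR^m$ and put $F(t)=\int e^{-|\theta\cdot x-t|}\dd\mu(x)$. Direct integration gives
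\[
e^{-|s|}=\int_\RR e^{-|b|}(s-b)_+\dd b-2s_+ ,
\]
so \eqref{eq:neuron} shows that $|F(t)|\lesssim\delta$ for $|t|\le\rho$. For $t\ge\rho$ we have $F(\pm t)=e^{\rho-t}F(\pm\rho)$. Thus $\int F^2\lesssim\delta^2$. Since $\hat F(r)=2\hat\mu(r\theta)/(1+r^2)$, Plancherel's identity yields
\[
\int_\RR\frac{|\hat\mu(r\theta)|^2}{(1+r^2)^2}\dd r\lesssim\delta^2
\]
uniformly in $\theta$. In polar coordinates, it follows that
\[
J:=\int_{\RR^m}\frac{|\hat\mu(\xi)|^2e^{-h^2|\xi|^2}}{1+|\xi|^2}\dd\xi
\lesssim\delta^2\sup_{r>0}r^{m-1}(1+r^2)e^{-h^2r^2}\lesssim\delta^2h^{-(m+1)} .
\]

Let $\gamma_h$ be the centered Gaussian density with covariance $h^2I$. Then $|f-f*\gamma_h|\lesssim Lh$. The extension \eqref{eq:extension} is $2L$-regular and supported in $B_{\rho+1}$, so
\[
\int(1+|\xi|^2)|\hat f|^2\dd\xi=(2\pi)^m\int\big(f^2+|\nabla f|^2\big)\dd x\lesssim L^2 .
\]
By Plancherel and Cauchy--Schwarz,
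\[
\Big|\int f*\gamma_h\dd\mu\Big|=(2\pi)^{-m}\Big|\int\hat f(\xi)\,\overline{\hat\mu(\xi)}\,e^{-h^2|\xi|^2/2}\dd\xi\Big|\lesssim L\sqrt J\lesssim Lh^{-(D+1)/2}\delta .
\]
Adding $\int(f-f*\gamma_h)\dd\mu\lesssim Lh\|\mu\|$ completes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:mrf} and~\ref{cor:double}}
\label{proof:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:mrf}]
Apply Lemma~\ref{lem:sharp} to each term of \eqref{eq:cliques} with $h=(AL/\alpha)^{2/(D+1)}$. Since $\|P_C-Q_C\|\le2$, the term is at most $2ALh+\alpha\,d_{\cF_C}(P_C,Q_C)$. Now sum over $C\in\cC$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:double}]
In Appendix~\ref{proof:main}, use Lemma~\ref{lem:sharp} in place of Lemma~\ref{lem:smoothing}, and take $h=(2AL/\alpha)^{2/(D+1)}$. Then \eqref{eq:local} becomes $S_i\le\alpha\delta_i+A^2L^2(2AL/\alpha)^{4/(D+1)}$, and the rest is unchanged.
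\end{proof}

\section{A Counter-Example Explaining the Conventions}
\label{app:counter}

Take $n=d=1$ and $\Omega=[0,1]$. Let $Q$ be uniform, and let $P^k(x)=1-\frac12\cos(2\pi kx)$ for an integer $k\ge1$. Each pair satisfies the hypotheses of Theorem~\ref{thm:main} with $\cF_1=\cU$. By periodicity, $\sigma=\SKL(P^k,Q)>0$ does not depend on $k$.

We have $P^k-Q=H''$ for $H(t)=-\sin^2(\pi kt)/(2\pi k)^2$, and both $H$ and $H'$ vanish at $0$ and $1$. Integrating by parts twice gives
\[
\int(wx+b)_+\dd(P^k-Q)=
\begin{cases}
|w|\,H(-b/w)&\text{if }w\ne0\text{ and }-b/w\in[0,1],\\
0&\text{otherwise.}
\end{cases}
\]
This has three consequences.
\begin{enumerate}[(1)]
\item The integral is never positive. If $d_\cU$ were defined without the absolute value, it would vanish on these pairs.
\item With the absolute value, $d_\cU(P^k,Q)\le(2\pi k)^{-2}$, which tends to $0$ as the Lipschitz constant is allowed to grow.
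\item If both distributions are translated to $[T,T+1]$ with $T>0$, a unit neuron with its kink in that interval has $|w|\le1/T$. So $d_\cU\to0$ as $T\to\infty$, while $L$ and the diameter stay fixed.
\end{enumerate}
Hence, if we dropped the absolute value, the dependence on $L$, or the dependence on $\rho$, then \eqref{eq:subadd} would force $\eps\ge\sigma$ for every $\alpha$, and the error could not decay as in \eqref{eq:original}.

\end{document}
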